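# The Price of Coupling in Vector-Valued Kernel Ridge Regression under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector-valued kernel ridge regression (KRR) is motivated by the gain from modelling coupled outputs jointly. We determine how much it can lose when the noise is only bounded in norm. Consider stationary kernels whose scalar projections all equal the Matérn kernel of integer Sobolev order $s>n/2$, and whose coupling at frequency $\omega$ is at most $\rho(1+|\omega|^2)^{-\beta/2}$, with $\rho\le1/2$ and $0\le\beta<n/2$. On the $n$-torus, with norm bound $\Gamma$ and noise bound $\bar\delta\le\Gamma$, the best uniform error that KRR can guarantee for the least favourable such kernel has order
$$\bar\delta+\Gamma(\rho\bar\delta/\Gamma)^{(s-n/2)/(s-\beta)}.$$
Regressing each output separately gives order $\bar\delta$. The lower bound uses two outputs, also holds on the cube, and covers every finite design and all fixed regularization weights. It shows that the rate given by the error bound of Wang and Jones cannot be improved over this class of kernels. For a chain of integrators, in contrast, that bound misses the attainable error by a power of $\Gamma/\bar\delta$.

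## I. Introduction

Deterministic error bounds allow kernel models to be used in robust control without a probabilistic noise model. For scalar outputs, Maddalena et al. [2] bounded the error of KRR under bounded noise, and Scharnhorst et al. [3] computed the tightest pointwise envelopes. Wang and Jones [1] extended the bound of [2] to outputs in a Hilbert space, motivated by the information that is lost when coupled outputs are learned separately. Lahr et al. [4] obtained the tightest directional bounds for finitely many outputs, by tuning regularization weights to each test point.

However, these results concern a given dataset. They do not say how small the error of one KRR model can be made by choosing the inputs and the regularization well. If the answer is much larger than the noise level, no sharper analysis of that estimator can close the gap.

The relevant quantity is the noise amplification, or Lebesgue constant. For scalar interpolation of $m$ quasi-uniform points with kernels of finite smoothness, De Marchi and Schaback [5] bounded it by $O(\sqrt m)$ and observed bounded values in experiments. Hangelbroek et al. [6] proved boundedness for a family of Sobolev kernels on compact manifolds. Maran and Szepesvári [7] bounded it for population KRR under spectral regularity conditions. Closest to our construction, Hou and Li [8] gave scalar Sobolev-equivalent kernels, arbitrarily near the Matérn spectrum, for which population KRR misses the optimal bias rate over Hölder-type classes. Those counterexamples fix the sampling measure. Multi-task and single-task KRR have been compared under random noise in [9]. We know of no earlier lower bound on the cost of coupling that holds for every design.

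In this work, we prove such a bound and match it on the torus. The main difficulty is that a design may be clustered, weighted and adapted to the kernel. We locate its largest poorly sampled region and show that noise in one output is focused into that region in the other output. Three further examples treat a wave field, a state vector, and function-valued outputs with a data-dependent regularization parameter.

## II. Preliminaries and Problem Formulation

### A. Notation

The input space $\mathcal X$ is either the cube $[0,1]^n$ in $D=\mathbb R^n$ or the torus $D=\mathbb R^n/\mathbb Z^n$. Frequencies $\omega$ range over $\mathbb R^n$ or $2\pi\mathbb Z^n$, respectively, and $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$. The output space $\mathcal Y$ is a real separable Hilbert space, and $\|\cdot\|_\infty$ is the supremum of the output norm over $\mathcal X$. We write $Q(z,r)$ for the open cube with centre $z$ and half-side $r$.

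Fix an integer $s>n/2$ and put $\nu=s-n/2$. Unless stated otherwise, positive constants $c,C$ depend only on $n$, $s$ and the exponent $\beta$ below.

### B. Vector-Valued RKHS

The Matérn kernel $k$ has spectral density $\hat k=\langle\omega\rangle^{-2s}$. Its reproducing kernel Hilbert space (RKHS) is $H^s(D)$, with $\|f\|_s^2=\int\langle f,(1-\Delta)^sf\rangle$.

**Assumption 1.** The kernel $K$ is real and stationary, with spectral density
$$\hat K(\omega)=\hat k(\omega)\,(I+\rho U(\omega)),$$
where $0\le\rho\le1/2$, $U(\omega)$ is Hermitian, and $\|U(\omega)\|\le1$.

The RKHS $\mathcal H$ of $K$ then satisfies
$$\tfrac23\|f\|_s^2\le\|f\|_{\mathcal H}^2\le2\|f\|_s^2.\tag{1}$$
On the cube we work with functions on $D$ and restrict them. This changes neither the estimator nor the set of admissible targets.

**Definition 1.** Such a kernel belongs to $\mathcal K(\rho,\beta)$ if $\|U(\omega)\|\le\langle\omega\rangle^{-\beta}$ and $\langle v,U(\omega)v\rangle=0$ for all real vectors $v\in\mathcal Y$.

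The second condition says that $\langle v,Kv\rangle=k$ for every unit vector $v$. Thus, in any orthonormal basis, learning each output with its own marginal kernel is the same as KRR with $kI$. We call this *separate regression*.

We use the Bramble–Hilbert lemma [11, Ch. 4]. For a cube $Q$ of side $\ell$ and scalar $g\in H^s(Q)$, some polynomial $p$ of degree less than $s$ satisfies
$$\sup_Q|g-p|\le C\ell^\nu|g|_{H^s(Q)},\tag{2}$$
where the seminorm involves only derivatives of order $s$.

### C. Problem Formulation

A design is a finite set $X=\{x_1,\dots,x_m\}\subset\mathcal X$. We observe $y_i=f(x_i)+\delta_i$.

**Assumption 2.** $\|f\|_{\mathcal H}\le\Gamma$ and $\|\delta_i\|\le\bar\delta$ for all $i$, where $0<\bar\delta\le\Gamma$.

Given weights $\lambda_i>0$, the estimator $Sy$ is the minimizer in
$$J(y)=\min_{g\in\mathcal H}\ \|g\|_{\mathcal H}^2+\sum_i\lambda_i^{-1}\|g(x_i)-y_i\|^2.\tag{3}$$
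Equal weights $\lambda_i=\lambda$ give the estimator of [1]. When $S$ or $J$ is applied to a function, we mean its values on $X$. The representer theorem [10] gives
$$Sy=\sum_iK(\cdot,x_i)\alpha_i,\qquad \lambda_i\alpha_i=y_i-Sy(x_i),\qquad J(y)=\sum_i\langle\alpha_i,y_i\rangle.\tag{4}$$

Let $E$ be the supremum of $\|Sy-f\|_\infty$ over all targets and noise allowed by Assumption 2. Every valid uniform error bound for $S$ is at least $E$ on its worst dataset. Our goal is to determine how small $E$ can be.

## III. Error of Vector-Valued KRR

### A. The Interpolation Bound

For equal weights and invertible $K_{XX}$, [1, Theorem 1] bounds $\|Sy(x)-f(x)\|$ by
$$B(x)=\|P^{1/2}(x)\|\,G+\nabla(x)+\big\|K_{xX}\big((K_{XX}+\lambda I)^{-1}-K_{XX}^{-1}\big)y\big\|.$$
Here $\|P^{1/2}(x)\|$ is the largest value of $\|g(x)\|$ over unit-norm $g\in\mathcal H$ vanishing on $X$. The term $\nabla(x)$ is the largest norm at $x$ of the minimum-norm interpolant of admissible noise. Finally,
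$$G^2=\Gamma^2-\min_{\|\delta_i'\|\le\bar\delta}\langle y-\delta',K_{XX}^{-1}(y-\delta')\rangle,$$
so that $\Gamma^2-\|f\|_{\mathcal H}^2\le G^2\le\Gamma^2$.

We first record the rate that this bound provides. The estimate of $\nabla$ follows the argument of [5].

**Proposition 1.** *Let Assumptions 1 and 2 hold, on the cube or the torus. For a suitable grid and $\lambda$, all admissible data satisfy $\sup_xB(x)\le C\Gamma(\bar\delta/\Gamma)^{\nu/s}$.*

*Proof.* Take the grid of spacing $h$, where $1/h=\lceil s(\Gamma/\bar\delta)^{1/s}\rceil$. Each $x$ lies in a grid cube of side $sh$, whose nodes determine polynomials of degree less than $s$. Applying (2) to scalar projections gives $\|P^{1/2}(x)\|\le Ch^\nu$.

Disjoint bumps of width $h$ interpolate arbitrary data, so $K_{XX}$ is invertible. For admissible noise they give an interpolant $b$ with $\|b\|_\infty\le\bar\delta$ and $\|b\|_{\mathcal H}\le C\bar\delta h^{-s}$. The minimum-norm interpolant differs from $b$ by at most $Ch^\nu\|b\|_{\mathcal H}$. Hence $\nabla\le C\bar\delta h^{-n/2}$.

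The last term of $B$ tends to zero uniformly as $\lambda\to0$. Both $\Gamma h^\nu$ and $\bar\delta h^{-n/2}$ have the claimed order. ∎

### B. Kernel Ridge Regression

Our main results are stated in terms of
$$R=\bar\delta+\Gamma(\rho\bar\delta/\Gamma)^{\nu/(s-\beta)}.$$

**Theorem 1.** *Let $\mathcal X$ be the torus, $0\le\beta\le n/2$ and $K\in\mathcal K(\rho,\beta)$, and let Assumption 2 hold. Some grid and some common weight $\lambda$ give $E\le CR$. Separate regression, with a suitable grid and weight, has worst-case uniform error at most $C\bar\delta$.*

**Theorem 2.** *Let $\mathcal X$ be the cube or the torus, $\mathcal Y=\mathbb R^2$ and $0\le\beta<n/2$. There is an explicit $U$ such that, for every $\rho\in(0,1/2]$, the kernel belongs to $\mathcal K(\rho,\beta)$ and*
$$E\ge cR$$
*for all $0<\bar\delta\le\Gamma$, every finite design and all weights $\lambda_1,\dots,\lambda_m>0$.*

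For $\beta=0$ and fixed $\rho>0$, Theorem 2 matches Proposition 1. The rate provided by [1] therefore cannot be improved over $\mathcal K(\rho,0)$, however weak the coupling. On the torus, the two theorems also identify a threshold: error $O(\bar\delta)$ is attainable for the whole class if and only if $\beta\ge n/2$.

**Remark 1.** The loss already occurs on $[0,1]$ with the exponential kernel, where $s=1$. For $\beta=0$, joint KRR has error at least $c\sqrt{\rho\Gamma\bar\delta}$. A separate interpolant solves $g''=g$ between nodes and obeys the maximum principle. On fine grids, with $\lambda\to0$, its error is therefore at most $\bar\delta+o(1)$.

**Remark 2.** Under our noise model, the ellipsoidal bounds of [4] with fixed noise parameters are centred on an estimator of the form (3), so Theorem 2 applies to them. It does not apply when the weights are retuned at each test point.

*Proof of Theorem 1.* Fix $h\in(0,1]$ and put $\tau=h^{2s}$. Use the grid of $m=M^n$ points and $\lambda=m\tau$. The discrete Fourier transform gives $Sy(x)=m^{-1}\sum_iW_M(x-x_i)y_i$, where
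$$\hat W_M(\omega)=\hat K(\omega)\Big(\tau I+\sum_{l\in\mathbb Z^n}\hat K(\omega+2\pi Ml)\Big)^{-1}.$$
These coefficients are dominated by the summable sequence $\|\hat K\|/\tau$. Thus $W_M$ converges uniformly to $W$, where $\hat W=\hat K(\hat K+\tau I)^{-1}$. The unit ball of $\mathcal H$ is bounded and equicontinuous, so the Riemann sums converge uniformly and
$$\limsup_{M\to\infty}E\le\Gamma\sup_{\|f\|_{\mathcal H}\le1}\|f-W*f\|_\infty+\bar\delta\sup_{\|v\|=1}\int\|W(x)^*v\|\,dx.$$

We have $\|I-\hat W\|\le2\tau/(\hat k+\tau)$. By Cauchy–Schwarz, the square of the first supremum is at most
$$C\sum_\omega\min(\tau^2/\hat k,\hat k)\le Ch^{2\nu}.$$

For the second supremum, put $\hat W_0=\hat k/(\hat k+\tau)=F_h(h\omega)$, where $F_h(\xi)=(1+(h^2+|\xi|^2)^s)^{-1}$. The derivatives of $F_h$ up to order $n+1$ are bounded in $L^1$, uniformly in $h$. Its inverse Fourier transform is therefore $O((1+|x|)^{-n-1})$, and Poisson summation gives $\|W_0\|_{L^1}\le C$. The resolvent identity gives
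$$\|\hat W-\hat W_0I\|\le2\rho\langle\omega\rangle^{-\beta}\min(\tau/\hat k,\hat k/\tau).$$
The squares of these bounds sum to at most $C\rho^2h^{2\beta-n}$. By Parseval's identity,
$$\limsup_{M\to\infty}E\le C\big(\Gamma h^\nu+\bar\delta+\rho\bar\delta h^{\beta-n/2}\big).$$
For $\rho>0$, choose $h^{s-\beta}=\rho\bar\delta/\Gamma$. For $\rho=0$, and for separate regression, the last term is absent and we take $h$ small. ∎

### C. Arbitrary Designs

Throughout this subsection, Assumptions 1 and 2 hold with $\rho>0$, and $\mathcal Y=\mathbb R^2$ has orthonormal basis $v_1,v_2$. Define
$$\mu=\sum_i\lambda_i^{-1}\delta_{x_i},\qquad \Lambda=\sup\{\|Sy\|_\infty:\max_i\|y_i\|\le1\},$$
where $\delta_{x_i}$ is the unit point mass at $x_i$. Taking $f=0$ shows that $E\ge\bar\delta\Lambda$.

**Definition 2.** A cube $Q(z,r)\subset\mathcal X$ is *light* if $\mu(Q(z,r))\le r^{-2\nu}$, and *heavy* otherwise. A dyadic number $r=2^{-j}$ is *critical* if some cube of half-side $r$ is light and all cubes of half-side $2r$ are heavy.

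A *bump* is a fixed nonzero $\psi\in C_c^\infty((-1,1)^n)$ with $0\le\psi\le1$. We write $\psi_{z,r}=\psi((\cdot-z)/r)$. A large light cube forces a large bias, which reduces the problem to bounding $\Lambda$ at a critical scale.

**Lemma 1.**

*(a) If $Q(z,r)$ is light, some $f$ with $\|f\|_{\mathcal H}=1$, determined by $z$, $r$ and $K$, satisfies $\|f-Sf\|_\infty\ge cr^\nu$.*

*(b) Let $\gamma>0$ and $0<r_0\le1/4$ be constants. If $\Lambda\ge c\rho r^{-\gamma}$ for every critical $r\le r_0$, then $E\ge c\Gamma(\rho\bar\delta/\Gamma)^{\nu/(\nu+\gamma)}$.*

*Proof.* (a) Let $f=\psi_{z,\varepsilon r}v_1$ with $0<\varepsilon<1$, so that $\|f\|_s^2\asymp(\varepsilon r)^{-2\nu}$. Comparing with $g=0$ in (3) gives $\|Sf\|_{\mathcal H}^2\le r^{-2\nu}$. By (1), a small constant $\varepsilon$ ensures $\|Sf\|_s\le\frac12\|f\|_s$. Then
$$\tfrac12\|f\|_s^2\le\langle f,f-Sf\rangle_s\le\|(1-\Delta)^sf\|_{L^1}\|f-Sf\|_\infty\le Cr^{-2\nu}\|f-Sf\|_\infty.$$
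Thus $\|f-Sf\|_\infty\ge c$. Normalizing $f$ proves (a).

(b) Let $r_*$ be the largest dyadic number not exceeding $r_0(\rho\bar\delta/\Gamma)^{1/(\nu+\gamma)}$. If some cube of half-side $r_*$ is light, (a) gives $E\ge c\Gamma r_*^\nu$.

Otherwise, some $r<r_*$ is critical, because a finite design leaves small cubes empty. Then $E\ge c\bar\delta\rho r_*^{-\gamma}\ge c\Gamma r_*^\nu$. ∎

Suppose now that $U(\omega)v_1=\hat u(\omega)v_2$ for a real distribution $u$. We call $e=\rho\,u*\psi_{z,r}$ the *echo* of the bump. The next lemma shows that an echo which is expensive to fit produces a large prediction.

**Lemma 2.** *If $Q(z,r)$ is light, then $\|S(ev_2)\|_\infty\ge cr^{2\nu}J(ev_2)$.*

*Proof.* Put $b=(1-\Delta)^s\psi_{z,r}\,v_1$. Then $K*b=\psi_{z,r}v_1+ev_2$ and $\|b\|_{L^1}\le Cr^{-2\nu}$. Let $g=S(ev_2)$, with coefficients $\alpha_i$. By (4), $\langle\alpha_i,v_1\rangle=-\lambda_i^{-1}\langle g(x_i),v_1\rangle$. Hence
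$$J(ev_2)=\sum_i\big\langle\alpha_i,(K*b)(x_i)-\psi_{z,r}(x_i)v_1\big\rangle=\int\langle g,b\rangle\,dx+\int\psi_{z,r}\langle g,v_1\rangle\,d\mu.$$
Both integrands are supported in the light cube. The right side is therefore at most $Cr^{-2\nu}\|g\|_\infty$. ∎

We bound the cost of fitting from below, one cube at a time.

**Lemma 3.** *For each $\theta\in(0,1)$ there are $L_0$ and $\eta\in(0,1)$, depending only on $n,s,\theta$, with the following property. Let $r$ be critical, and let $Q\subset\mathcal X$ be a cube with half-side between $L_0r$ and $L_1r$. Let $a>0$, and suppose that a scalar function $e$ satisfies:*

1. *$|e|\le\eta a$ on a subcube $Q'$ whose side is $\theta$ times that of $Q$;*
2. *$|e|\ge a$ on a subset of $Q$ of $\mu$-mass at least $\kappa r^{-2\nu}$.*

*Then every $g\in H^s(Q)$ satisfies*
$$|g|_{H^s(Q)}^2+\int_Q|g-e|^2d\mu\ge c'a^2r^{-2\nu},$$
*where $c'>0$ depends only on $n,s,\theta,L_1,\kappa$.*

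*Proof.* Write the left side as $t^2r^{-2\nu}$. Let $C'$ denote constants with the same dependence as $c'$. By (2), some polynomial $p$ of degree less than $s$ satisfies $|g-p|\le C't$ on $Q$.

Every cube of half-side $2r$ in $Q'$ is heavy, so it contains an input at which $|g-e|\le2^\nu t$. Take $L_0\ge2/\theta$. Each point of $Q'$ is then within $Cr$ of an input in $Q'$ at which $|p|\le\eta a+C't$.

Equivalence of norms on polynomials bounds the gradient of $p$ on $Q'$ by $C(\theta L_0r)^{-1}\sup_{Q'}|p|$. For large $L_0$, it follows that $\sup_{Q'}|p|\le2(\eta a+C't)$. Equivalence of norms also gives
$$\sup_Q|p|\le C_\theta(\eta a+C't),$$
with $C_\theta\ge1$ depending only on $n,s,\theta$.

The set in condition 2 contains an input at which $|g-e|\le\kappa^{-1/2}t$. Therefore $a\le C_\theta\eta a+C't$. Choosing $\eta=1/(2C_\theta)$ gives $t\ge a/C'$. ∎

Suppose that $N$ disjoint cubes satisfy Lemma 3 with the same constants. Apply it to the second component of the minimizer in (3) and sum. By (1),
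$$J(ev_2)\ge cNa^2r^{-2\nu}.\tag{5}$$

### D. The Coupling

We now construct a coupling whose echoes are small everywhere but satisfy Lemma 3 on a fixed fraction of the domain. Using flat polynomials to build multipliers that are large on $L^\infty$ is a classical device. The additional step here is to place consecutive frequency bands in different regions of space. Some band is then always coarse enough for the design to detect, and is not masked by finer bands.

*Proof of Theorem 2.* Put $\gamma=n/2-\beta>0$, so that $\nu+\gamma=s-\beta$.

*Step 1: construction.* Take $L_0,\eta$ from Lemma 3 with $\theta=1/4$, and put $L=\max(32,2L_0)$. Let $A\ge L$ be a power of two, to be fixed in Step 3, and put $N_j=A^j$ for $j\ge1$. Let $I_j=[1/16,2/16]$ for even $j$ and $I_j=[3/16,4/16]$ for odd $j$.

Choose $\phi\in C_c^\infty(0,1)$ equal to $1$ on $[1/8,3/8]$ and to $0$ on $[1/2,1)$, with $\int\phi=\int\xi\phi(\xi)\,d\xi=0$. The moment conditions can be met by a correction supported in $(0,1/8)$. Define
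$$w_j(\xi)=N_j^{1/2}\sum_t\epsilon_{j,t}\,\phi(N_j\xi-t),$$
where $t$ runs over the $N_j/16$ integers with $[t,t+1]/N_j\subset I_j$.

Take the $\epsilon_{j,t}$ to be Rudin–Shapiro signs [12]. For a length $M$ that is a power of two, these signs satisfy $|\sum_t\epsilon_te^{it\vartheta}|\le\sqrt{2M}$ for all real $\vartheta$. Hence $|\hat w_j(\zeta)|\le|\hat\phi(\zeta/N_j)|$.

Put
$$u_j(x)=N_j^{-\beta}\operatorname{sign}(x_1)\prod_{l=1}^nw_j(|x_l|),$$
where $x_l$ here denotes a coordinate of $x$. This is a sum of $2^n$ reflected tensor products. The vanishing moments and rapid decay of $\hat\phi$ give
$$\sum_j|\hat u_j(\omega)|\le C\sum_jN_j^{-\beta}\min\big((|\omega|/N_j)^2,(N_j/|\omega|)^n\big)\le C\langle\omega\rangle^{-\beta}.$$
For a small constant $c_0$, set
$$u=c_0\sum_ju_j,\qquad U(\omega)=\hat u(\omega)\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
Since $u$ is real and odd, $\hat u$ is imaginary and $U$ is Hermitian. The matrix is antisymmetric, so $K\in\mathcal K(\rho,\beta)$. All supports lie in $[-1/4,1/4]^n$, so the construction also applies on the torus.

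*Step 2: the echo is uniformly small.* Let $r\le r_0:=1/(LA)$ be critical and let $Q(z,r)$ be light. Use a tensor-product bump $\psi$ with $\int\psi=1$, and put $\tau_j=N_jr$.

The convolution of $w_j$ with a one-dimensional bump at scale $r$ is at most $CN_j^{1/2}r$. Since $\phi$ is the second derivative of a function in $C_c^\infty(0,1)$, two integrations by parts also bound it by $CN_j^{-3/2}r^{-1}$. Taking products gives
$$|u_j*\psi_{z,r}|\le Cr^{n-\gamma}\min(\tau_j^\gamma,\tau_j^{\gamma-2n}),\tag{6}$$
with $C$ independent of $A$. Summing over $j$ yields $\|e\|_\infty\le C\rho r^{n-\gamma}$.

*Step 3: the design detects the echo.* Choose $j\ge1$ with $1/(LA)<\tau_j\le1/L$. One reflection of $I_j^n$, translated by $z$, lies in $\mathcal X$. It splits into $(N_j/16)^n$ cells of side $1/N_j\in[Lr,LAr)$.

Use coordinates in $[0,1]^n$ on a cell, oriented as in the definition of $w_j$. Since $r$ is at most $1/32$ of the side,
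$$|u_j*\psi_{z,r}|=a_0:=r^{n-\gamma}\tau_j^\gamma\ \text{ on }[\tfrac3{16},\tfrac5{16}]^n,\qquad u_j*\psi_{z,r}=0\ \text{ on }[\tfrac58,\tfrac78]^n.$$

Levels of the opposite parity contribute nothing on these cells, because their supports are at distance at least $1/16>r$. By (6), the other levels of the same parity contribute at most
$$Cr^{n-\gamma}\big((A^{-2}\tau_j)^\gamma+(A^2\tau_j)^{\gamma-2n}\big)\le Ca_0\big(A^{-2\gamma}+L^{2n}A^{-n}\big).$$
The last inequality uses $A^2\tau_j\ge A/L$ and $2\gamma\le n$. Fix $A$ so large that this is at most $\eta a_0/2$.

With $a=\rho c_0a_0/2$, we now have $|e|\ge a$ on the first subcube and $|e|\le\eta a$ on the second. The first subcube has side at least $4r$, so its mass exceeds $(2r)^{-2\nu}$. Every cell therefore satisfies Lemma 3.

*Step 4: conclusion.* There are at least $cr^{-n}$ cells, and $a\ge c\rho r^{n-\gamma}$. Lemma 2, (5) and Step 2 give
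$$\|S(ev_2)\|_\infty\ge c\rho^2r^{n-2\gamma}\ge c\rho r^{-\gamma}\|e\|_\infty.\tag{7}$$
Hence $\Lambda\ge c\rho r^{-\gamma}$, and Lemma 1(b) gives the second term of $R$.

For the first term, take $f$ to be a fixed bump of height $c\bar\delta$ and let $\delta_i=-f(x_i)$. Then $y=0$ and $Sy=0$, so $E\ge c\bar\delta$. ∎

## IV. Examples

### A. Two-Dimensional Vector Output

A polynomial loss also occurs for a physical coupling. Let $n=3$, $t_0=1/5$ and
$$U(\omega)=\cos(t_0|\omega|)\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The first output is an initial pressure field at rest. The second is $\rho$ times the resulting wave at time $t_0$, plus an independent residual. Both diagonal entries of $K$ equal $k$, so the proof of Theorem 1 again gives error $C\bar\delta$ for coordinatewise regression on the torus. The mechanism below is the classical focusing of spherical waves [13].

**Proposition 2.** *Let Assumption 2 hold and let $0<\rho\le1/2$. On the cube or the torus, every design and all weights give*
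$$E\ge c\Gamma(\rho\bar\delta/\Gamma)^{\nu/(\nu+1)}.$$

*Proof.* Use a radial bump $\psi(|x|)$, with $\psi$ even, supported in $(-1,1)$ and equal to $1$ on $[-3/4,3/4]$. For small $h$, d'Alembert's formula gives the echo of $Q(z,h)$ as
$$e(x)=\rho\,\frac{|x-z|-t_0}{2|x-z|}\,\psi\Big(\frac{|x-z|-t_0}h\Big).$$
It vanishes outside a shell of half-thickness $h$ and is at most $C\rho h$. For each unit vector $\xi$, we have $|e|\ge c\rho h$ on
$$Q_{z,h}(\xi):=Q\big(z+(t_0+h/2)\xi,\,h/8\big).$$

Let $r$ be small and critical, with $Q(z,r)$ light. After reflection, assume $z\in[0,1/2]^3$. Draw $\xi,\xi'$ independently and uniformly from the unit vectors whose coordinates all exceed $1/4$. Put
$$z_1=z+(t_0+r/2)\xi,\qquad z_2=z_1+(t_0+r/16)\xi'.$$
Both points stay a fixed distance from the boundary of $\mathcal X$. The map $(\xi,\xi')\mapsto z_2$ is a submersion where $\xi\ne\xi'$. The law of $z_2$ therefore dominates a constant multiple of Lebesgue measure on a ball of fixed radius, uniformly for small $r$.

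By pigeonhole, each heavy cube of half-side $2r$ contains a subcube of half-side $r/256$ and mass at least $\kappa r^{-2\nu}$, for a constant $\kappa\le1$. Consequently, for a constant $c_1>0$,
$$\Pr\big[\mu(Q(z_2,r/64))\ge\kappa r^{-2\nu}\big]\ge2c_1.$$

If $Q(z_1,r/8)$ is heavy with probability at least $c_1$, set $(z',h)=(z,r)$. Otherwise, there is a value of $z_1$ for which $Q(z_1,r/8)$ is light and the displayed event has conditional probability at least $c_1$. In that case set $(z',h)=(z_1,r/8)$. In both cases $Q(z',h)$ is light, and $\mu(Q_{z',h}(\zeta))\ge\kappa r^{-2\nu}$ for a set of directions $\zeta$ of probability at least $c_1$.

Take $L\ge\max(8,L_0)$, with $L_0$ corresponding to $\theta=1/8$. Select at least $cr^{-2}$ of these directions so that the concentric enlargements of the cubes $Q_{z',h}(\zeta)$ to half-side $Lr$ are disjoint. Each enlargement contains a subcube of half-side $Lr/8$, displaced by $Lr\zeta/2$, on which the echo of $Q(z',h)$ vanishes.

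Thus (5) applies with $a=c\rho r$, and Lemma 2 gives $\|S(ev_2)\|_\infty\ge c\rho^2$. Hence $\Lambda\ge c\rho/r$, and Lemma 1(b) applies with $\gamma=1$. ∎

### B. State-Vector Output

Outside Assumption 1, the bound $B$ can be far from the attainable error. Let $\mathcal X=[0,1]$ and $d\ge2$. Consider state trajectories of a chain of integrators,
$$f=(g,g',\dots,g^{(d-1)}),\qquad \|f\|_{\mathcal H}^2=\|f(0)\|^2+\int_0^1|g^{(d)}|^2.$$
Hermite interpolation shows that $K_{XX}$ is invertible, so [1] applies. Constants in this subsection depend only on $d$.

**Proposition 3.** *Let Assumption 2 hold. For every design, every $\lambda$, and all data generated by a target with $\|f\|_{\mathcal H}\le\Gamma/2$,*
$$\sup_xB(x)\ge c\Gamma(\bar\delta/\Gamma)^{1/(2d-1)}.$$
*However, $x_i=i/m$ and $\lambda=1$ give $E\le C(\bar\delta+\Gamma m^{-1/4})$.*

*Proof.* Let $h$ be the length of the longest interval containing no input in its interior. A bump in that interval gives $\sup_x\|P^{1/2}(x)\|\ge ch^{1/2}$, and $G\ge\Gamma/2$. If $m=1$, then $h\ge1/2$ and the first claim follows.

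Otherwise, prescribe the noise values $0$ and $(\bar\delta,0,\dots,0)$ at two consecutive inputs. Taylor's formula forces $\|g^{(d-1)}\|_\infty\ge\bar\delta h^{1-d}$ for any interpolant. Thus $\sup_xB\ge c\max(\Gamma h^{1/2},\bar\delta h^{1-d})$, which proves the first claim.

For the second claim, suppose that $F\in\mathcal H$ satisfies
$$\sum_i\|F(x_i)\|^2\le ma^2,\qquad \|F\|_{\mathcal H}^2\le ma^2.$$
Every scalar $w\in H^1$ satisfies
$$\|w\|_{L^2}\le\Big(m^{-1}\sum_iw(x_i)^2\Big)^{1/2}+m^{-1}\|w'\|_{L^2}.$$
Starting from the last component, this bounds all components of $F$ by $Ca$ in $L^2$. The first $d-1$ components are then bounded by $Ca$ in $H^1$, and hence uniformly. The inequality $\|w\|_\infty^2\le\|w\|_{L^2}^2+2\|w\|_{L^2}\|w'\|_{L^2}$ bounds the last component uniformly by $Cam^{1/4}$.

By (3), this applies to $F=f-Sf$ with $a=2\Gamma/\sqrt m$. The bias is therefore at most $C\Gamma m^{-1/4}$.

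It also applies to $F=Sy$ with $a=2$, whenever $\|y_i\|\le1$. It remains to bound the last component $w$ of $Sy$ by a constant. For a level $T>1$, test the optimality condition of (3) against the trajectory whose last component is $v=(w-T)_+$ and whose other components vanish at $0$. Those other components are at most $\|v\|_{L^1}$, so
$$\|v'\|_{L^2}^2+(T-1)\sum_iv(x_i)\le C_1m\|v\|_{L^1}\le C_1\Big(\sum_iv(x_i)+\|v'\|_{L^2}\Big),$$
where $C_1$ is independent of $T$.

Taking $T=C_1+2$ bounds both $\|v'\|_{L^2}$ and $\sum_iv(x_i)$. Hence $w\le C$, and symmetrically $w\ge-C$. The noise therefore contributes at most $C\bar\delta$. ∎

### C. Function-Valued Output

Theorem 2 fixes the weights before the outputs are seen. With infinite-dimensional outputs, even an oracle cannot avoid the loss by rescaling them. Identify $\mathcal Y=L^2([0,1];\mathbb R^2)$ with an orthogonal sum of copies of $\mathbb R^2$, indexed by $j\ge0$. Use the kernel of Theorem 2 on each copy. The resulting kernel belongs to $\mathcal K(\rho,\beta)$.

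**Proposition 4.** *For every design and all weights $\lambda_i$, there are one target and one noise sequence satisfying Assumption 2 with the following property. For all $t>0$, KRR with weights $t\lambda_i$ has uniform error at least $c\Gamma(\rho\bar\delta/\Gamma)^{\nu/(s-\beta)}$.*

*Proof.* Let $\gamma=n/2-\beta$, take $r_*$ from Lemma 1(b), and put $r_j=2^{-j}r_*$. Choose a cube $Q(z_j,r_j)\subset\mathcal X$ of least $\mu$-mass, which exists because $\mu$ takes finitely many values. This choice does not depend on $t$. The chosen cube is light whenever any cube of its size is light.

In copy $0$, use $\Gamma$ times the target of Lemma 1(a) for $Q(z_0,r_*)$, with no noise. In copy $j\ge1$, use the zero target and the noise
$$\bar\delta\,(4^\gamma-1)^{1/2}\,2^{-j\gamma}\,\frac{e_j}{\|e_j\|_\infty}\,v_2,$$
where $e_j$ is the echo of $Q(z_j,r_j)$. The total noise has norm at most $\bar\delta$, and KRR acts on each copy separately.

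For any $t$, either $Q(z_0,r_*)$ is light or some $r_j$ with $j\ge1$ is critical. In the first case, copy $0$ has error at least $c\Gamma r_*^\nu$. In the second, (7) shows that copy $j$ has error at least
$$c\bar\delta\,2^{-j\gamma}\rho r_j^{-\gamma}=c\bar\delta\rho r_*^{-\gamma}\ge c\Gamma r_*^\nu.\qquad∎$$

## V. Conclusion

For stationary couplings of Matérn outputs of integer order on the torus, we determined the worst-case cost of joint KRR under bounded noise, up to constants, in terms of the strength and decay of the coupling. The lower bound holds for every design and all fixed weights, and it extends to the cube. It shows that the rate obtained from the bound of Wang and Jones is optimal over this class, while separate regression can be polynomially more accurate. For integrator state vectors, the bound itself loses a power of $\Gamma/\bar\delta$. We have not settled whether a data-dependent regularization parameter can avoid the loss when there are only two outputs.
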